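# The Price of Circles: Norm Minimization for Modular Addition Beyond Two Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that grok modular addition arrange their embeddings on circles, and weight decay is usually credited with selecting them. Musat (2025) made this account concrete for the squared error. After memorization, training reduces the weight norm along the zero-loss set, and simulating this process in a two-layer ReLU network produces equal circles served by separate hidden units. We prove that the norm stops favoring this structure once the network has a third layer. For a prime modulus $p$, the least squared norm of a two-layer solution is $\Theta(p)$, and circles attain this order. With three layers, the first of which may be a linear embedding, such circles still cost $\Theta(p)$. The optimum, however, falls to $p^{2/3}$ up to logarithmic factors, which we achieve by embedding each number through its binary digits. We also determine the trade-off in between: if each hidden unit reads at most $t$ frequencies, the least squared norm is $\Theta_t(p^{2/3+1/(3t)})$. Polynomial gaps persist at every larger fixed depth. All results hold for any training set containing a constant fraction of the addition table.

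## 1 Introduction

A theory of representation learning should say why a network prefers one solution to the many others that fit its data. Grokking, in which generalization arrives long after the training set has been fitted, is a useful test for such theories (Power et al., 2022). On modular addition, the learned solutions have been studied in detail. Embeddings lie on circles, and individual units are tuned to single frequencies (Nanda et al., 2023; Gromov, 2023; Zhong et al., 2023).

A common explanation is that these solutions are cheap in weight norm (Varma et al., 2023). Musat (2025) and Boursier et al. (2025) give it a dynamical basis: under small weight decay, late training minimizes the norm along the zero-loss set. Musat also isolates the embedding $E$ through a cost $\mathcal R(E)$, obtained by optimizing all other weights. His simulations of this cost, for a two-layer ReLU network with squared error, show circles of equal size, in orthogonal planes, on separate groups of hidden units.

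Both norm minimization and the isolated cost make sense at any depth, and Musat lists the restriction to two layers as a limitation. It is therefore natural to hope that the same principle explains the same circles in deeper networks. We show that, for large $p$, deeper networks with these circles are far from minimizing the norm.

## 2 Our Contributions

We address two questions:

**Q1.** What is the least weight norm on the zero-loss set of modular addition?

**Q2.** How much more does a network pay for using circles?

Section 4 answers both for two layers, where circles lose at most a constant factor. Section 5 answers **Q1** at every larger fixed depth, up to logarithmic factors. Section 6 answers **Q2** with matching bounds at three layers and polynomial gaps beyond. The table lists the least squared norm in each case.

| Layers | No restriction | Equal circles on separate units | At most $t$ frequencies per unit |
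|---|---|---|---|
| $2$ | $\Theta(p)$ | $\Theta(p)$ | $\Theta(p)$ |
| $3$ | $p^{2/3}(\log p)^{\Theta(1)}$ | $\Theta(p)$ | $\Theta_t\big(p^{2/3+1/(3t)}\big)$ |
| $L>3$ | $p^{2/L}(\log p)^{\Theta(1)}$ | $\Omega(p^{3/L})$ | $\Omega_t\big(p^{(2+1/t)/L}\big)$ |

The lower bounds hold at every width and need only an approximate fit. The upper bounds come from networks that are exactly correct on the whole table.

**Related Work.** Morwani et al. (2024) prove that single-frequency units, covering all frequencies, maximize a normalized margin in two-layer quadratic networks. Swaroop (2026) observes square waves in ReLU networks, and our lower bound covers these too. Memana (2026) shows that a single neuron trained without weight decay need not select a frequency.

McCracken et al. (2025) find that networks with trainable embeddings or extra layers use $O(\log p)$ frequencies, and they model the units as single-frequency. Their theory concerns classification margins. We show that under squared error, single-frequency units are polynomially suboptimal however many circles the embedding has.

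Depth is known to bias weight decay toward low rank (Ongie & Willett, 2022; Timor et al., 2023). The closest result in spirit is that of Súkeník et al. (2024), who use this bias to beat deep neural collapse. They treat the features as free variables and construct a solution of rank $\Theta(\sqrt p)$ for $p$ classes. Here the network must compute addition from its inputs, the embedding has logarithmic dimension, and lower bounds determine the optimal exponent. To our knowledge, neither the minimum norm beyond two layers nor the trade-off in $t$ was known.

## 3 Intuitions from Toy Models

Two small calculations suggest the exponents. They are not used in the proofs.

### 3.1 Sharing a Weight

A one-hot output contains all $p$ frequencies with equal strength. Model each frequency as a channel whose weights must multiply to one. With two layers, the constraints $w_lv_l=1$ force a squared norm of $2p$.

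Now add a first layer of $m$ weights, each of size $e$ and each shared by $p/m$ channels. The constraints become $e\,w_lv_l=1$, and the least squared norm is
$$\min_{e>0}\ \big(me^2+2p/e\big)=3\,m^{1/3}p^{2/3}.$$

**Interpretation.** One circle per frequency corresponds to $m=p$ and costs $3p$. Any way of producing all frequencies from fewer embedding coordinates is rewarded.

### 3.2 Combining Frequencies

Multiplying two complex exponentials adds their frequencies. The frequencies $0,1,\dots,9$ and $0,10,\dots,90$ therefore generate every frequency below $100$, provided a unit may read two of them. With $t$ frequencies per unit, about $tp^{1/t}$ coordinates suffice.

**Interpretation.** Substituting $m\approx p^{1/t}$ predicts a cost of $p^{2/3+1/(3t)}$. The saving grows until $t$ is of order $\log p$.

## 4 Circles in Two-Layer Networks

### 4.1 Architecture

Let $p$ be an odd prime, $\omega=e^{2\pi i/p}$ and $\sigma(z)=\max(z,0)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The embedding matrix $E$ has one row $E_a$ for each $a\in\mathbb Z_p$.

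A *ReLU network* with $L$ layers computes
$$f(a,b)=\sigma\big(\cdots\sigma(\sigma(E_a+E_b)W_2)\cdots W_{L-1}\big)V\in\mathbb R^p .$$
For $L=2$ this is $\sigma(E_a+E_b)V$, the network of Musat (2025). An *embedding network* computes
$$f(a,b)=\sigma\big((E_a+E_b)W\big)V$$
and counts as $L=3$. It represents the same functions as a two-layer network, at a different cost. Widths are arbitrary unless stated.

Let $\theta$ collect all weights. For a training set $S\subseteq\mathbb Z_p^2$ of size $n$, define
$$\mathcal L(\theta)=\sum_{(a,b)\in S}\|f(a,b)-e_{a+b}\|^2,\qquad \mathcal L_\lambda(\theta)=\mathcal L(\theta)+\lambda\|\theta\|^2,\qquad \mathcal Z=\{\theta:\mathcal L(\theta)=0\},$$
where $e_c$ is the one-hot vector of $c$.

Let $\Pi(\theta)$ be the product of the Frobenius norms of the $L$ weight matrices. The AM–GM inequality gives
$$\|\theta\|^2\ \ge\ L\,\Pi(\theta)^{2/L}. \tag{1}$$
Rescaling the layers achieves equality without changing $f$ or $\Pi$. Minimizing the norm is thus the same as minimizing $\Pi$.

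### 4.2 Theoretical Setup

**Assumption 4.1 (Dense Training Set).** We have $n\ge\delta p^2$ for a fixed $\delta\in(0,1]$. The set $S$ is otherwise arbitrary.

For example, training on 70% of the unordered pairs corresponds to $\delta=0.35$.

**Assumption 4.2 (Large Modulus).** We fix $L$ and a constant $\beta\ge8$, used in Section 6.2. The prime $p$ is sufficiently large in terms of $\delta$, $L$ and $\beta$.

Positive constants $c,C$ may depend on these three parameters, and $C_t$ may also depend on $t$.

**Definition 4.3 (Fitting).** A network *fits* if $\mathcal L(\theta)\le n/4$. It is *exact* if $f(a,b)=e_{a+b}$ for all $p^2$ pairs.

Exact networks lie in $\mathcal Z$, and every point of $\mathcal Z$ fits.

**Definition 4.4 (Equal Circles).** Let $F_k=\frac1p\sum_a\omega^{-ka}E_a$. The embedding has *equal circles* if the vectors $\Re F_k,\Im F_k$, for $1\le k\le (p-1)/2$, are pairwise orthogonal and have the same nonzero length.

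**Definition 4.5 (Effective Dimension).** Let $E^\circ$ be $E$ with its mean row subtracted. The *effective dimension* of $E$ is the stable rank $s(E)=\|E^\circ\|^2/\|E^\circ\|_{\rm op}^2$.

Having equal circles is equivalent to $E^\circ E^{\circ\top}$ being a positive multiple of $I-\mathbf 1\mathbf 1^\top/p$, and hence to $s(E)=p-1$.

**Definition 4.6 (Circle Network).** Each unit of the first ReLU layer receives $u(a)+u(b)$, where its *profile* $u$ is a column of $E$, or of $EW$ in an embedding network. The unit is *single-frequency* if $u(a)=u_0+A\cos(2\pi ka/p+\varphi)$ for an integer $k$. A *circle network* has equal circles, and all units of its first ReLU layer are single-frequency.

This is the idealized form of the structure in Musat's simulations.

### 4.3 A Rank Obstruction

All our lower bounds use one lemma. For $b\in\mathbb Z_p$, let $H_b$ be the matrix whose row $a$ holds the activations of the last hidden layer on input $(a,b)$.

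**Lemma 4.7 (Rank Obstruction).** *Suppose that a network fits and that $H_b=H_b'+\Delta_b$, with $\operatorname{rank}H'_b\le\delta p/4$ for every $b$. Then*
$$\|V\|\Big(\sum_b\|\Delta_b\|^2\Big)^{1/2}\ \ge\ \frac{\delta\,p^{3/2}}4 .$$

*Proof sketch.* For fixed $b$, the training targets form part of a permutation matrix. A low-rank matrix accounts for few of its singular values, so $\Delta_bV$ must supply the rest. See Appendix A.

### 4.4 Circles Have the Optimal Order

**Theorem 4.8 (Two Layers).** *Every two-layer network that fits has $\|\theta\|^2\ge\delta p/4$. There is an exact two-layer circle network with $\|\theta\|^2\le Cp$.*

*Proof sketch.* For the lower bound, take $H_b'=0$ in Lemma 4.7. For the upper bound, express $\omega^{k(a+b)}$ through squares of sinusoids and interpolate the squares with ReLUs. See Appendix B.

## 5 The Minimum Norm of Deeper Networks

From now on, a network is either an embedding network or a ReLU network with $L\ge3$ layers.

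### 5.1 Adding with Binary Digits

**Theorem 5.1 (Digit Network).** *Let $K=\lceil\log_2p\rceil$. Each of these architectures has an exact network with embedding dimension $K+1$, with $(4K+2)p$ units in the last hidden layer, and with*
$$\Pi\le300\,K^2(K+1)^{(L-3)/2}\,p .$$
*After rescaling, $\|\theta\|^2\le C\,p^{2/L}(\log p)^{1+1/L}$.*

*Proof sketch.* Embed $a$ by its binary digits. For every frequency $l$, the phase $l(a+b)/p$ equals, modulo one, a linear function of $E_a+E_b$ with values in $[0,2K]$. A triangle wave removes the integer part using $O(K)$ ReLUs. The resulting $p$ features form a well-conditioned basis for the functions of $a+b$. See Appendix C.

### 5.2 A Matching Exponent

**Theorem 5.2 (Minimum Norm).** *Every network that fits has*
$$\Pi\ \ge\ c\,p\,\frac{\log p}{\log\log p}.$$

*Proof sketch.* Keep $q^2$ principal directions of the input to the last hidden layer, and replace its ReLUs by polynomials of degree $q$. The resulting activations have rank at most $(q^2+1)^q$, and the error decreases as $1/q$. See Appendix D.

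**Remark 5.3.** At three layers, and at any width that accommodates the digit network, these theorems give
$$c\,p^{2/3}\Big(\frac{\log p}{\log\log p}\Big)^{2/3}\ \le\ \min_{\theta\in\mathcal Z}\|\theta\|^2\ \le\ C\,p^{2/3}(\log p)^{4/3}.$$

## 6 The Price of Circles

### 6.1 Circles of Equal Size

**Theorem 6.1 (Price of Dimension).** *Every embedding network that fits has $\Pi\ge\frac{\delta}{4}\,p\sqrt{s(E)}$. Every ReLU network with $L\ge3$ that fits and has single-frequency first-layer units has $\Pi\ge\frac{\delta}{28}\,p\sqrt{s(E)}$. In particular, circle networks that fit have $\|\theta\|^2\ge c\,p^{3/L}$.*

*Proof sketch.* An embedding spread over many directions varies little along any single direction. The next layer therefore receives nearly constant inputs unless its weights are large. See Appendix E.

For embedding networks, this bound makes no assumption about the hidden units. It also applies to approximately equal circles, since it depends only on $s(E)$.

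### 6.2 Few Frequencies per Unit

A network could try to avoid Theorem 6.1 by keeping a few large circles and generating the other frequencies as harmonics. To rule this out, we now allow circles of any sizes, as well as waveforms other than sinusoids. For $g:\mathbb Z_p\to\mathbb R$, write
$$\mathrm{TV}(g)=\sum_{x\in\mathbb Z_p}|g(x+1)-g(x)|,\qquad \hat g(k)=\frac1p\sum_{x\in\mathbb Z_p}\omega^{-kx}g(x).$$

**Definition 6.2 (Waves).** A profile $u$ is a *sum of $t$ waves*, with frequencies $k_1,\dots,k_t\in\mathbb Z_p\setminus\{0\}$, if
$$u(a)=u_0+\sum_{i=1}^t g_i(k_ia)\qquad\text{and}\qquad \mathrm{TV}(g_i)\le\beta\,|\hat u(k_i)|\ \text{ for all } i.$$

A constant plus $t$ sinusoids with distinct frequencies in $\{1,\dots,(p-1)/2\}$ qualifies with $\beta=8$. A single square, triangle or sawtooth wave qualifies with an absolute constant $\beta$.

**Definition 6.3 (Reading Frequencies).** A unit of the last hidden layer *reads at most $t$ frequencies* in the following cases.

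- In an embedding network: its profile is a sum of at most $t$ waves.
- In a ReLU network: every first-layer unit joined to it by a path of nonzero weights has a constant or single-wave profile, and these waves have at most $t$ different frequencies.

The case $t=1$ includes networks assembled from one separate circuit per frequency.

**Theorem 6.4 (Price of Few Frequencies).** *Let $t\ge1$. Suppose that a network fits and that all but at most $\delta p/8$ units of its last hidden layer read at most $t$ frequencies. Then*
$$\Pi\ \ge\ \frac{\delta^{3/2}}{40\,t\beta}\;p^{\,1+1/(2t)} .$$
*Conversely, both three-layer architectures have an exact network with $\Pi\le C_t\,p^{1+1/(2t)}$ in which every unit of the last hidden layer reads at most $t$ frequencies.*

*Proof sketch.* Cut each circle into arcs, with more arcs for larger circles, so that the circles that are cut have at most $m$ arcs in total. A unit reading $t$ circles is nearly determined by $t$ arcs, up to an error that scales as $m^{-1/2}$. All such units therefore lie near one space of dimension $O(m^t)$. We choose $m$ of order $p^{1/t}$ and apply Lemma 4.7. See Appendix F.

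### 6.3 Consequences for Norm Minimization

Fix widths that accommodate the digit network. Let $\theta_{\rm dig}$ be that network, rescaled to equality in (1) and padded with zeros, and put $N=\|\theta_{\rm dig}\|^2$.

**Corollary 6.5 (Structure of Minimizers).** *Suppose that $\theta$ minimizes the norm on $\mathcal Z$, or that $\mathcal L_\lambda(\theta)\le2\lambda N$ for some $0<\lambda\le n/(8N)$. Let*
$$t=\Big\lfloor\frac{\log p}{(L+4)\log\log p}\Big\rfloor .$$
*Then:*

1. *The network is not a circle network.*
2. *More than $\delta p/8$ units of its last hidden layer fail Definition 6.3 for this $t$.*
3. *If it is an embedding network, then $s(E)\le C(\log p)^4$.*

*Proof.* In both cases $\theta$ fits and $\|\theta\|^2\le2N$. By (1) and Theorem 5.1, $\Pi\le Cp(\log p)^{(L+1)/2}$. Theorem 6.1 now gives claims 1 and 3. If claim 2 failed, Theorem 6.4 would give $\Pi\ge cp(\log p)^{(L+2)/2}$, because $p^{1/(2t)}\ge(\log p)^{(L+4)/2}$ and $t\le\log p$. This is a contradiction for large $p$. ∎

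**Remark 6.6.** The set $\{\mathcal L_\lambda\le2\lambda N\}$ contains a neighborhood of $\theta_{\rm dig}$ and every global minimizer of $\mathcal L_\lambda$. As in the proof of Musat's stability theorem, a trajectory along which $\mathcal L_\lambda$ does not increase cannot leave this set. A trajectory started there never becomes a circle network.

**Remark 6.7.** For embedding networks, the isolated cost is $\mathcal R(E)=\min_{W,V}\mathcal L_\lambda$. Equal circles have $\mathcal R(E)\ge\min(n/4,\,c\lambda p)$, whereas $\min\mathcal R\le\lambda N$. For small $\lambda$, they miss the minimum by a factor of at least $c\,p^{1/3}/(\log p)^{4/3}$.

## 7 Conclusion

Equal circles on separate units have the optimal order of norm at two layers and are polynomially suboptimal at every larger fixed depth. Even factoring the first layer into two linear maps changes the minimizer. Its embedding then has polylogarithmic effective dimension, and $\Omega(p)$ of its units each mix $\Omega(\log p/\log\log p)$ frequencies. If deeper networks trained with squared error do converge to circle networks for large $p$, the explanation must involve the path taken by training.

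**Limitations.** Our results are asymptotic, and the constants are too large to say anything about moduli such as $p=37$. We do not show that training from a random initialization reaches the minimum norm. A logarithmic gap remains in Section 5, and we show that the bounds for circle networks and for fixed $t$ are tight only at three layers. Theorem 6.4 does not cover waves with arbitrary small perturbations. The proofs use the squared error and do not apply to cross-entropy.

## Appendix A. Proof of Lemma 4.7 (Rank Obstruction)

Let $Y_b$ be the $p\times p$ matrix whose row $a$ is $e_{a+b}$ if $(a,b)\in S$, and zero otherwise. Then $\|Y_b\|_{\rm op}\le1$ and $\sum_b\|Y_b\|^2=n$.

Let $Q_b$ be the orthogonal projection onto the orthogonal complement of the row space of $H'_bV$. Then $H_b'VQ_b=0$ and $\operatorname{rank}(I-Q_b)\le\delta p/4$. Hence $\|Y_b(I-Q_b)\|^2\le\delta p/4$, and
$$\rho^2:=\sum_b\|Y_bQ_b\|^2\ \ge\ n-\frac{\delta p^2}4\ \ge\ \frac{3n}4 .$$

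Row $a$ of $Y_bQ_b$ vanishes unless $(a,b)\in S$. The Cauchy–Schwarz inequality therefore gives
$$\sum_b\langle H_bV,Y_bQ_b\rangle=\rho^2+\sum_b\langle H_bV-Y_b,\,Y_bQ_b\rangle\ \ge\ \rho\big(\rho-\sqrt{\mathcal L}\big)\ \ge\ \frac{3-\sqrt3}{4}\,n\ \ge\ \frac n4 .$$

On the other hand, since $H_b'VQ_b=0$,
$$\langle H_bV,Y_bQ_b\rangle=\langle\Delta_b,\,Y_bQ_bV^\top\rangle\le\|\Delta_b\|\,\|V\| .$$
Summing over $b$ yields $\delta p^2/4\le\sqrt p\,\|V\|\,(\sum_b\|\Delta_b\|^2)^{1/2}$. ∎

## Appendix B. Proof of Theorem 4.8 (Two Layers)

We record two facts that are also used later. First,
$$\sum_{a,b}\|E_a+E_b\|^2\le4p\,\|E\|^2. \tag{2}$$
Second, let $w_j$ and $v_j$ be the incoming and outgoing weights of unit $j$ in the last hidden layer. By homogeneity of $\sigma$, we may rescale each unit so that these two vectors have equal norms, without changing $f$. The two adjacent weight matrices then each have squared norm
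$$\sum_j\|w_j\|\,\|v_j\|. \tag{3}$$

The next construction follows the squaring idea of Gromov (2023). Huang & Li (2025) also combine polarization with ReLU splines for modular addition.

**Lemma B.1 (Sinusoid Network).** *For every $t\ge1$ there is an exact embedding network with the following properties.*

1. *The columns of $E$ are the constant $1$ and the functions $\cos(2\pi ka/p)$ and $\sin(2\pi ka/p)$, for $k$ in a set $\Gamma\subseteq\mathbb Z_p$ of size at most $4tp^{1/t}$. If $t=1$, then $\Gamma=\mathbb Z_p$.*
2. *Each $w_j$ is supported on the constant coordinate and the coordinates of at most $t$ frequencies.*
3. *We have $\|w_j\|\le C_t$ for all $j$, and $\sum_j\|v_j\|\le C_t\sqrt p$.*

*Proof.* Let $B=\lceil p^{1/t}\rceil$, let $D=\{dB^i\bmod p: 0\le d<B,\ 0\le i<t\}$, and put $\Gamma=D\cup\{2k:k\in D\}$. For $k\in\Gamma$, the real and imaginary parts of $\zeta_k=\omega^{ka}+\omega^{kb}$ are coordinates of $E_a+E_b$.

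Writing $l\in\mathbb Z_p$ in base $B$ gives $l=k_1+\dots+k_t$ with $k_i\in D$. Hence
$$\omega^{l(a+b)}=\prod_{i=1}^t\frac{\zeta_{k_i}^2-\zeta_{2k_i}}2 .$$
Expand the product into $2^t$ terms. Each term is a polynomial in the real and imaginary parts of $t$ of the $\zeta$'s, and these $2^t$ polynomials depend only on $t$.

Every polynomial is a linear combination of powers of linear forms. Thus the real and imaginary parts of $\omega^{l(a+b)}$ are sums of at most $C_t$ terms $\psi(z)$. Here $\psi$ comes from a finite list of univariate polynomials depending only on $t$, and $z=(E_a+E_b)w$, where $\|w\|\le C_t$ and $w$ involves at most $t$ frequencies. In particular, $|z|\le A$ for some $A$ depending only on $t$.

Choose nodes $-A=z_0<\dots<z_r=A$ that include every value taken by $z$. At these nodes, $\psi$ equals its piecewise linear interpolant
$$\psi(-A)\,\sigma(1)+\sum_{i<r}\kappa_i\,\sigma(z-z_i).$$
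The successive slopes are values of $\psi'$ at increasing points, so $\sum_i|\kappa_i|\le\max_{[-A,A]}|\psi'|+\int_{-A}^A|\psi''|\le C_t$. The constant coordinate supplies the thresholds and the input $1$, with weights bounded by $C_t$.

Finally,
$$\mathbb 1[a+b=c]=\frac1p\sum_{l\in\mathbb Z_p}\Re\big(\omega^{l(a+b)}\omega^{-lc}\big).$$
Each of the $2p$ real features is therefore multiplied by an output vector of norm at most $p^{-1/2}$. This gives $\sum_j\|v_j\|\le C_t\sqrt p$. ∎

*Proof of Theorem 4.8.* Lemma 4.7 with $H'_b=0$, together with (2), gives $\|E\|\|V\|\ge\delta p/8$. Hence $\|\theta\|^2\ge\delta p/4$.

For the upper bound, take $t=1$ in Lemma B.1 and use the profiles $u_j=Ew_j$ as the first layer of a two-layer network. They are single-frequency and pointwise bounded by a constant, so $\sum_j\|u_j\|\|v_j\|\le Cp$. By (3), we obtain an exact network with $\|\theta\|^2\le Cp$.

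It remains to make the circles equal. For each $r\ne0$ and $r'$ in $\mathbb Z_p$, form the copy with profiles $a\mapsto u_j(ra+r')$ and output weights $c\mapsto v_j(rc+2r')$. Every copy is exact and single-frequency. Place all copies side by side and divide both layers by $\sqrt{p(p-1)}$. This preserves exactness and the norm.

Affine maps act transitively on ordered pairs of distinct elements. In the new embedding, $\langle E_a,E_{a'}\rangle$ therefore depends only on whether $a=a'$. So $E^\circ E^{\circ\top}$ is a multiple of $I-\mathbf 1\mathbf 1^\top/p$, and it is nonzero because the network is exact. ∎

## Appendix C. Proof of Theorem 5.1 (Digit Network)

Consider the $1$-periodic triangle wave
$$T(z)=\frac{\pi^2}8\big(1-4\operatorname{dist}(z,\mathbb Z)\big)=\sum_{m\ge1\text{ odd}}\frac{\cos2\pi mz}{m^2}.$$
We first prove a finite analogue of the triangle-wave Riesz basis of Daubechies et al. (2022).

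**Lemma C.1 (Triangle Basis).** *The $p\times p$ matrix $\Phi_{x,l}=T(lx/p-1/8)$, with $x,l\in\mathbb Z_p$, has least singular value at least $\sqrt p/3$.*

*Proof.* We have $\Phi=\sum_{m\ge1\text{ odd}}m^{-2}\,\Phi^{(m)}$, where
$$\Phi^{(m)}_{x,l}=\frac1{\sqrt2}\Big(\pm\cos\frac{2\pi mlx}p\pm\sin\frac{2\pi mlx}p\Big)$$
and the signs depend only on $m$.

The Hartley matrix, with entries $\cos(2\pi lx/p)+\sin(2\pi lx/p)$, is $\sqrt p$ times an orthogonal matrix. If $p\nmid m$, then $\sqrt2\,\Phi^{(m)}$ equals the Hartley matrix up to a sign and a permutation of columns. All singular values of $\Phi^{(m)}$ are then $\sqrt{p/2}$. If $p\mid m$, then $\|\Phi^{(m)}\|_{\rm op}=p/\sqrt2$.

Separating the term $m=1$, the least singular value of $\Phi$ is at least
$$\sqrt{\frac p2}\,\Big(1-\Big(\frac{\pi^2}8-1\Big)-\frac{\pi^2}{8p^{3/2}}\Big)\ \ge\ \frac{\sqrt p}3 .\qquad∎$$

*Proof of Theorem 5.1.* Write $a=\sum_{i<K}a_i2^i$ in binary, with $0\le a<p$, and set
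$$E_a=(a_0,\dots,a_{K-1},\sqrt K).$$
Then $\|E\|^2\le2Kp$.

For $l\in\mathbb Z_p$, let $\alpha_{l,i}\in[0,1)$ be the fractional part of $l2^i/p$, and put $z_l=\sum_i\alpha_{l,i}(a_i+b_i)$. Reducing the weights of the bits in this way is a standard device in threshold circuits. It gives
$$0\le z_l\le2K,\qquad z_l\equiv l(a+b)/p\pmod 1.$$
Hence $T(z_l-1/8)=\Phi_{a+b,\,l}$. If $y_l$ denotes row $l$ of $\Phi^{-1}$, then
$$e_{a+b}=\sum_l T(z_l-1/8)\,y_l,\qquad\|y_l\|\le3/\sqrt p .$$

On $[0,2K]$ we have
$$T\big(z-\tfrac18\big)=T\big(-\tfrac18\big)\sigma(1)+\frac{\pi^2}2\sigma(z)-\pi^2\sum_{m=0}^{4K-1}(-1)^m\,\sigma\Big(z-\frac18-\frac m2\Big).$$
Each frequency thus needs $4K+2$ units, with coefficients at most $\pi^2$ in absolute value.

The last coordinate of $E_a+E_b$ equals $2\sqrt K$, so a threshold of size at most $2K$ needs a weight of size at most $\sqrt K$. Every unit therefore has $\|w_j\|\le\sqrt{2K}$ and $\|v_j\|\le3\pi^2/\sqrt p$. By (3), we obtain an exact embedding network with
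$$\Pi\le\sqrt{2Kp}\cdot(4K+2)p\cdot\sqrt{2K}\cdot\frac{3\pi^2}{\sqrt p}=6\pi^2K(4K+2)\,p\le300K^2p .$$

Since $E$ is nonnegative, $\sigma(E_a+E_b)=E_a+E_b$, and the same weights define a three-layer ReLU network. For $L>3$, insert $L-3$ identity layers of size $K+1$ after the embedding. Each multiplies $\Pi$ by $\sqrt{K+1}$. The norm bound follows from equality in (1). ∎

## Appendix D. Proof of Theorem 5.2 (Minimum Norm)

We use Jackson's theorem (DeVore & Lorentz, 1993) in the following form. There is an absolute constant $C_0$ such that, for every $q\ge1$, each $1$-Lipschitz function on $[-1,1]$ is uniformly within $C_0/q$ of a polynomial of degree at most $q$. Let $\psi_q$ be such a polynomial for $\sigma$.

Write $H_b=\sigma(X_bW)$, where $W$ is the matrix entering the last hidden layer and $X_b$ holds its inputs. By (2) and $|\sigma(z)|\le|z|$,
$$\Big(\sum_b\|X_b\|^2\Big)^{1/2}\|W\|\,\|V\|\le2\sqrt p\;\Pi. \tag{4}$$

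Let $\tilde X_b$ be the truncation of $X_b$ to its $q^2$ largest singular values. Then $\|X_b-\tilde X_b\|_{\rm op}\le\|X_b\|/q$, and so
$$\|H_b-\sigma(\tilde X_bW)\|\le\|X_b\|\,\|W\|/q .$$

Let $x_a$ be row $a$ of $\tilde X_b$, and define
$$(H_b')_{a,j}=\|x_a\|\,\|w_j\|\;\psi_q\Big(\frac{\langle x_a,w_j\rangle}{\|x_a\|\,\|w_j\|}\Big),$$
with value zero if either vector vanishes. By homogeneity of $\sigma$,
$$\|\sigma(\tilde X_bW)-H'_b\|\le C_0\,\|X_b\|\,\|W\|/q .$$

The rows $x_a$ lie in a space of dimension at most $q^2$. Each column of $H'_b$ is a linear combination of the functions $a\mapsto\|x_a\|\,\mu(x_a/\|x_a\|)$, where $\mu$ ranges over the monomials of degree at most $q$ on that space. Therefore $\operatorname{rank}H_b'\le(q^2+1)^q$.

Take $q=\lfloor\log p/(3\log\log p)\rfloor$. For large $p$, the rank is at most $(\log p)^{2q}\le p^{2/3}\le\delta p/4$. Lemma 4.7 and (4) give
$$\frac{\delta p^{3/2}}4\le\frac{1+C_0}{q}\cdot2\sqrt p\;\Pi ,$$
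so $\Pi\ge c\,pq$. ∎

## Appendix E. Proof of Theorem 6.1 (Price of Dimension)

Let $U_b$ hold the inputs to the second weight matrix. Its row $a$ is $E_a+E_b$ in an embedding network and $\sigma(E_a+E_b)$ in a ReLU network. We claim that
$$U_b=U_b'+D_b,\qquad\text{where $U'_b$ has equal rows and }\ \|D_b\|_{\rm op}\le\kappa\,\|E^\circ\|_{\rm op}, \tag{5}$$
with $\kappa=1$ in the first case and $\kappa=7$ in the second.

*Part I: proof of (5).* For an embedding network, take $D_b=E^\circ$.

For a ReLU network, let unit $j$ have amplitude $A_j\ge0$ and frequency $k_j\in\{1,\dots,(p-1)/2\}$. For fixed $b$, its activation is $\psi_j(2\pi k_ja/p)$, where $\psi_j(x)=\sigma(A_j\cos(x+\varphi_j)+\text{const})$.

Over one period, $\psi_j'$ has total variation at most $6A_j$: the smooth part contributes at most $4A_j$, and there are at most two jumps, each of size at most $A_j$. The Fourier coefficients of $\psi_j$ therefore satisfy $|\eta_{j,m}|\le 6A_j/(2\pi m^2)\le A_j/m^2$ for $m\ne0$.

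The terms with $p\mid m$ do not depend on $a$, and they form $U_b'$. The remainder is
$$D_b=\sum_{m\in\mathbb Z,\ p\nmid m}D^{(m)},\qquad D^{(m)}_{a,j}=\eta_{j,m}\,\omega^{mk_ja}.$$
Two columns of $D^{(m)}$ are parallel if their frequencies agree and orthogonal otherwise. Moreover, $\sum_{j:k_j=k}A_j^2=4\|F_k\|^2$ and $p\|F_k\|^2\le\|E^\circ\|_{\rm op}^2$. Thus
$$\|D^{(m)}\|_{\rm op}^2=p\max_k\sum_{j:k_j=k}|\eta_{j,m}|^2\le\frac{4\|E^\circ\|_{\rm op}^2}{m^4}.$$
Summing the norms over $m$ gives $\|D_b\|_{\rm op}\le\frac{2\pi^2}3\|E^\circ\|_{\rm op}\le7\|E^\circ\|_{\rm op}$.

*Part II: the bound.* Pass $U_b'$ through the remaining hidden layers and call the result $H_b'$. Its rows are equal, so its rank is at most one.

After the second weight matrix, the error has Frobenius norm at most $\|D_b\|_{\rm op}$ times the Frobenius norm of that matrix. ReLUs do not increase the error, and each further matrix multiplies it by at most its norm. Hence
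$$\|H_b-H_b'\|\,\|V\|\le\kappa\,\|E^\circ\|_{\rm op}\,\Pi/\|E\| .$$

Lemma 4.7 gives $\kappa\|E^\circ\|_{\rm op}\Pi/\|E\|\ge\delta p/4$. Since $\|E\|\ge\|E^\circ\|$, we obtain $\Pi\ge\delta p\sqrt{s(E)}/(4\kappa)$. The claim about circle networks follows from $s(E)=p-1$ and (1). ∎

## Appendix F. Proof of Theorem 6.4 (Price of Few Frequencies)

*Part I: a common low-dimensional space.* For $k\in\mathbb Z_p\setminus\{0\}$, define
$$m=\Big(\frac{\delta p}{24}\Big)^{1/t}\ge1,\qquad\gamma^2=\frac{2\|E\|^2}{pm},\qquad M_k=\max\big(1,\ \lceil\|F_k\|^2/\gamma^2\rceil\big).$$
Call $k$ *large* if $M_k\ge2$. In that case $M_k\le2\|F_k\|^2/\gamma^2$. Parseval's identity $\sum_{k\in\mathbb Z_p}\|F_k\|^2=\|E\|^2/p$ gives
$$\sum_{k\text{ large}}M_k\le m .$$

For each $k$, partition $\mathbb Z_p$ into $M_k$ arcs of consecutive elements, each of size at most $2p/M_k$. If $M_k>p$, use singletons instead.

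For a set $I$ of large frequencies, consider the functions of $a$ that depend only on which arc of the $k$-th partition contains $ka$, for $k\in I$. They form a space of dimension at most $\prod_{k\in I}M_k$. Let $\mathcal U$ be the sum of these spaces over all $I$ with $|I|\le t$. Then
$$\dim\mathcal U\le\sum_{r=0}^t\frac{m^r}{r!}\le3m^t=\frac{\delta p}8 .$$

*Part II: rounding a wave.* Let $g(ka)$ be one of the waves in a profile $u$. On each arc of the $k$-th partition, replace $g$ by its value at the first point of the arc, and call the result $\tilde g$.

The error on an arc is at most the variation of $g$ inside it, and these variations sum to at most $\mathrm{TV}(g)$. Since $a\mapsto ka$ is a bijection,
$$\sum_a|g(ka)-\tilde g(ka)|^2\le\frac{2p}{M_k}\mathrm{TV}(g)^2\le\frac{2p\beta^2}{M_k}\,|\hat u(k)|^2. \tag{6}$$
For singletons the error is zero, so (6) holds in that case too. If $k$ is not large, then $\tilde g$ is constant.

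*Part III: rounding a unit.* Fix $b$ and a unit of the last hidden layer that reads at most $t$ frequencies, with incoming weights $w$. In every profile that feeds this unit, round the waves in the term $u(a)$ and leave $u(b)$ unchanged. The resulting activation, as a function of $a$, belongs to $\mathcal U$. We bound its squared error, summed over $a$.

In an embedding network, $|\hat u(k)|^2=|F_kw|^2\le M_k\gamma^2\|w\|^2$. By (6), the triangle inequality and the Lipschitz property of $\sigma$, the squared error is at most $2p\,t^2\beta^2\gamma^2\|w\|^2$.

In a ReLU network, let $P=\prod_{i=2}^{L-2}\|W_i\|$, with $P=1$ when $L=3$. The activation is a $P\|w\|$-Lipschitz function of the preactivations of the first-layer units joined to it. Those of frequency $k$ satisfy $\sum_j|\hat u_j(k)|^2\le\|F_k\|^2\le M_k\gamma^2$. Summing (6) over at most $t$ frequencies bounds the squared error by $2p\,t\beta^2\gamma^2P^2\|w\|^2$.

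In both cases the squared error is at most $2p\,t^2\beta^2\gamma^2P^2\|w\|^2$, where $P=1$ for embedding networks.

*Part IV: the lower bound.* Form $H'_b$ from the rounded columns, leaving the at most $\delta p/8$ exceptional columns unchanged. Then $\operatorname{rank}H_b'\le\delta p/4$. Let $W$ be the matrix entering the last hidden layer. Summing the errors over all units and all $b$, Lemma 4.7 gives
$$\frac{\delta p^{3/2}}4\le\sqrt2\,p\,t\beta\gamma\,P\,\|W\|\,\|V\|=\frac{2\sqrt p\;t\beta}{\sqrt m}\;\Pi .$$
Since $\sqrt m\ge(\delta/24)^{1/2}p^{1/(2t)}$ and $8\sqrt{24}<40$, the lower bound follows.

*Part V: the upper bound.* In Lemma B.1, every profile is a constant plus at most $t$ sinusoids, and $\|E\|^2=p(1+|\Gamma|)\le C_t\,p^{1+1/t}$. By (3), we may take $\|W\|\|V\|\le C_t\sqrt p$. Thus $\Pi\le C_t\,p^{1+1/(2t)}$.

For a three-layer ReLU network, start again from Lemma B.1 and add $1$ to each sinusoidal column of $E$, so that the first ReLU acts as the identity. Cancel this shift in each $w_j$ through the constant coordinate. This changes $\|E\|$ by a bounded factor and keeps $\|w_j\|\le C_t$, so the same bound holds.

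When $t=1$, we have $\Gamma=\mathbb Z_p$ and $E^\circ E^{\circ\top}=pI-\mathbf 1\mathbf 1^\top$. Both constructions are then circle networks, with $\|\theta\|^2\le Cp$ after rescaling. This matches Theorem 6.1 and completes the three-layer row of the table. ∎
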